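\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}

\title{Symplectic neural networks are unconstrained in codimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an open set, the only diffeomorphisms that symplectic neural networks can approximate are symplectic. However, the inputs are often lifted to a larger space first, so that the network is evaluated only on a linear subspace. We show that the constraint disappears once this subspace has codimension at least two: on any ball in the subspace, every smooth embedding is a uniform limit of symplectic networks. For even $n$, the flows of $\R^n$ can therefore be approximated at the optimal width $n+2$, while the usual Hamiltonian lift needs width $2n$. The result follows from a theorem in symplectic geometry. If a compact connected manifold with non-empty boundary is symplectically embedded with codimension two, then every smoothly isotopic embedding is a uniform limit of embeddings inducing the same symplectic form. Gromov's $h$-principle gives this approximation in codimension at least four. We also prove that the added expressivity forces the Lipschitz constant of the network to diverge.
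\end{abstract}

\section{Introduction}
Many neural network architectures are obtained by discretising a differential equation, from which they inherit a geometric property. Symplectic networks, which come from Hamiltonian systems, are a prominent example. They are natural models for mechanical systems~\cite{jin}. They are also used for data with no mechanical meaning, since their structure protects against vanishing gradients~\cite{galimberti}. In this second situation the target has no reason to be symplectic, and one needs to know how much expressivity the constraint removes.

Celledoni, Murari, Owren, Sch\"onlieb and Sherry give a first answer in~\cite[Section 2.2]{source}. They embed a vector field $f$ of $\R^n$ into the Hamiltonian system of $H(q,p)=p^Tf(q)$ on $\R^{2n}$. The flow of $f$ then takes the form
\begin{equation}\label{eq:lift}
P\circ\Phi\circ L,\qquad L(x)=(x,0),\quad P(q,p)=q,
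\end{equation}
with $\Phi$ symplectic. This construction doubles the dimension, and it reaches only those functions that flows of $\R^n$ can approximate. Notice, however, that $\Phi$ in~\eqref{eq:lift} is evaluated only on the image of $L$. We therefore ask how much of the symplectic condition can be detected on a subspace. More precisely, \emph{given an injective linear map $L:\R^n\to\R^{2k}$, which maps are uniform limits of $\Phi\circ L$ with $\Phi$ symplectic?}

If $n=2k$, the Gromov--Eliashberg theorem says that every diffeomorphism obtained in this way is symplectic (see e.g.~\cite{ms}). For $n\leq 2k-2$ we prove the following.
\begin{enumerate}
\item Every smooth embedding of a ball is such a limit, whatever the lifting map $L$; see Theorem~\ref{thm:main}.
\item The reason is a $\mathcal C^0$-approximation theorem for symplectic embeddings of codimension two, valid in every symplectic manifold; see Theorem~\ref{thm:geo}.
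\item Symplecticity remains visible in the Lipschitz constant, which has to diverge even for a quadratic target; see Section~\ref{se:lip}.
\end{enumerate}

The available density theorems for symplectic networks concern symplectic targets, either maps~\cite{turaev,bt,jin,tapley} or embeddings~\cite{feng}. Zakwan, d'Angelo and Ferrari-Trecate~\cite{zakwan} approximate arbitrary continuous maps of $\R^n$ with Hamiltonian networks of width $2n$. In their model the skew-symmetric structure matrix is a weight of each layer, so the network need not preserve a fixed symplectic form. Here the form is always the canonical one.

On the geometric side, the closest result is Gromov's $h$-principle for symplectic embeddings (see~\cite[Section 3.4.2]{gromov} and~\cite[Section 12.1]{em}). It provides uniform approximation in codimension at least four. For open manifolds of codimension two it still produces symplectic embeddings, but it controls their position only near a subpolyhedron of positive codimension. Theorem~\ref{thm:geo} provides this control on the whole of a compact manifold with boundary and, as far as we know, is new. In dimension four, Dimitroglou Rizell~\cite{dr} has a related approximation of totally real concordances by Lagrangian ones, based on stabilisations. There are also rigidity results close to our setting: for closed Lagrangian submanifolds~\cite{ls}, for the action of symplectic homeomorphisms in codimension two~\cite{bo}, and for properly embedded submanifolds of codimension two in a ball~\cite{hho}. They do not apply here, because our submanifolds have a free boundary and we ask for convergence only on the submanifold.

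The paper has five sections. In Section~\ref{se:approx} we state the two main theorems and deduce the one about networks from the geometric one. We prove the latter in Section~\ref{se:geo}. Section~\ref{se:lip} contains the lower bounds on the Lipschitz constant, and Section~\ref{se:conclusion} discusses what remains open. We first work out an example, which is also needed later.

\subsection{Turning a Lagrangian plane into a symplectic one}\label{se:example}
Let $\omega=\sum_i\dd q_i\wedge\dd p_i$. On $\R^4$, with coordinates ordered as $(q_1,p_1,q_2,p_2)$, the lifting map in~\eqref{eq:lift} is $L(x)=(x_1,0,x_2,0)$. Consider the target $G(x)=(x_1,x_2,0,0)$ on the disc $\|x\|\leq R$. Since $L^*\omega=0$ and $G^*\omega=\dd x_1\wedge\dd x_2$, no symplectic map satisfies $\Phi\circ L=G$. On the other hand, the embeddings
\begin{equation}\label{eq:helix}
g_N(x)=\bigl(x_1,\,x_2,\,r\cos Nx_2,\,-r\sin Nx_2\bigr),\qquad r=\sqrt{2(x_1+2R)/N},
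\end{equation}
converge uniformly to $G$ and satisfy
\[
g_N^*\omega=\dd x_1\wedge\dd x_2-Nr\,\dd r\wedge\dd x_2=0.
\]
By Lemma~\ref{le:ext} below, $g_N=\Phi_N\circ L$ for symplectic diffeomorphisms $\Phi_N$. Thus, small and fast rotations can hide a finite amount of symplectic area.

In this example the rotations take place in a symplectic plane transverse to the target, so they create no self-intersections. For a general target, the plane that is $\omega$-orthogonal to it can become tangent to it. Dealing with these points is the main part of the proof.

\section{Universal approximation properties}\label{se:approx}
We fix a Lipschitz continuous activation function $\sigma$ that is not a polynomial, and let $\Sigma$ apply it entrywise. As in~\cite{jin} and~\cite[Section 4.1]{source}, the gradient modules on $\R^{2k}$ are
\[
(q,p)\mapsto\bigl(q+A^T\diag(\alpha)\Sigma(Ap+b),\,p\bigr),\qquad
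(q,p)\mapsto\bigl(q,\,p+A^T\diag(\alpha)\Sigma(Aq+b)\bigr),
\]
with $A\in\R^{k\times k}$ and $\alpha,b\in\R^k$. A \emph{symplectic block of width $2k$} is a finite composition of such modules. An embedding of a compact manifold is a smooth injective immersion, and approximation always refers to the supremum norm.

\begin{theorem}\label{thm:main}
Let $L:\R^n\to\R^{2k}$ be linear and injective, with $1\leq n\leq 2k-2$. Let $\Omega\subset\R^n$ be a closed ball and $G:\Omega\to\R^{2k}$ an embedding. For every $\varepsilon>0$ there is a symplectic block $\mathcal N$ of width $2k$ such that
\[
\sup_{x\in\Omega}\|\mathcal N(Lx)-G(x)\|<\varepsilon.
\]
\end{theorem}

Conversely, mollifying $\sigma$ shows that every map $\mathcal N\circ L$ is a limit of embeddings. Hence symplectic blocks and arbitrary diffeomorphisms of $\R^{2k}$ have the same closure on $L(\Omega)$. Theorem~\ref{thm:main} is a consequence of the following result.

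\begin{theorem}\label{thm:geo}
Let $(M,\omega)$ be a symplectic manifold without boundary, of dimension $2k\geq4$. Let $V$ be a compact connected manifold of dimension $2k-2$ with non-empty boundary, and let $f_0:V\to M$ be an embedding such that $f_0^*\omega$ is non-degenerate. Then every embedding that is smoothly isotopic to $f_0$ is a uniform limit of embeddings $f:V\to M$ with $f^*\omega=f_0^*\omega$.
\end{theorem}

We use some classical tools, which we now recall. The \emph{disc theorem}~\cite[Section 8.3]{hirsch} says that two embeddings of a closed ball into the interior of a connected manifold of larger dimension are related by a compactly supported ambient isotopy. In a connected manifold of dimension at least two, such an isotopy also carries any finite family of disjoint, smoothly embedded, full-dimensional closed balls in the interior onto any other family with the same number of balls.

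\begin{theorem}[Neighbourhood theorem, \cite{weinstein}]\label{thm:weinstein}
Let $N$ be a submanifold of a manifold $E$. If two symplectic forms defined near $N$ agree on $T_xE$ for all $x\in N$, then one is the pullback of the other by a diffeomorphism between neighbourhoods of $N$ that fixes $N$ pointwise.
\end{theorem}

The next two lemmas are known consequences of standard results. We include the short arguments.

\begin{lemma}\label{le:ext}
Let $K$ be a closed ball centred at the origin of a symplectic or Lagrangian subspace $W\subseteq\R^{2k}$. Let $g$ embed a slightly larger ball of $W$ into $\R^{2k}$, with $g^*\omega=\omega|_W$. Then $g$ coincides on $K$ with a compactly supported Hamiltonian diffeomorphism.
\end{lemma}
\begin{proof}
The differential of $g$ extends to a family of linear symplectic maps of $\R^{2k}$. In the symplectic case one trivialises the symplectic normal bundle over the ball, and in the Lagrangian case one uses the orthogonal Lagrangian complements. By Theorem~\ref{thm:weinstein}, $g$ extends to a symplectic embedding $\Theta$ of a convex neighbourhood of $K$. The maps $z\mapsto(\Theta(rz)-\Theta(0))/r$, together with translations and a path of symplectic matrices, join $\Theta$ to the inclusion through symplectic embeddings. Their images are simply connected, so the generating vector field is Hamiltonian. It remains to cut off the Hamiltonian away from the moving copy of $K$.
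\end{proof}

\begin{lemma}\label{le:dense}
Every symplectic diffeomorphism of $\R^{2k}$ can be approximated on compact sets by symplectic blocks.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:ext} with $W=\R^{2k}$, we can assume that the map is Hamiltonian. Such maps are limits, on compact sets, of compositions of smooth shears $(q+\nabla U(p),p)$ and $(q,p+\nabla U(q))$; see~\cite[Corollary 1.2]{bt} and~\cite{turaev}. A primitive $\gamma$ of $\sigma$ is $\mathcal C^1$ and not a polynomial. Thus, by~\cite[Theorem 4.1]{pinkus}, finite sums $\sum_j\alpha_j\gamma(a_j^Tx+b_j)$ approximate $U$ in the $\mathcal C^1$ norm on compact sets. The shear defined by such a sum is a composition of gradient modules.
\end{proof}

We now prove Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:geo}.

\begin{proof}
By the disc theorem, $G=\psi\circ L$ on $\Omega$ for a diffeomorphism $\psi$ of $\R^{2k}$. Choose a subspace $W\supseteq L(\R^n)$ of codimension exactly two. By Lemma~\ref{le:dense}, it is enough to show that any diffeomorphism $\psi$ can be approximated on any compact set $K\subset W$ by symplectic diffeomorphisms.

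Suppose first that $W$ is symplectic, and let $V\subset W$ be a large ball. By the disc theorem, $\psi|_V$ is isotopic to the inclusion. Theorem~\ref{thm:geo}, followed by Lemma~\ref{le:ext} on a smaller ball containing $K$, gives the approximation.

Otherwise, the plane that is $\omega$-orthogonal to $W$ is isotropic. After a linear symplectic change of coordinates, $W=\{p_1=p_2=0\}$. Let $T$ be the linear map exchanging $p_1$ and $q_2$. Then $T(W)=\{q_2=p_2=0\}$ is symplectic, so there is a symplectic diffeomorphism $\Phi$ close to $\psi\circ T^{-1}$ on $T(K)$. The maps $\Phi_N$ of Section~\ref{se:example}, extended by the identity in the remaining coordinates, converge to $T$ uniformly on $K$. Hence $\Phi\circ\Phi_N$ is close to $\psi$ on $K$ for large $N$.
\end{proof}

We now add a projection layer.

\begin{corollary}\label{co:width}
Let $L:\R^n\to\R^{2k}$ be linear and injective, $P:\R^{2k}\to\R^m$ linear and surjective, and $\Omega\subset\R^n$ a closed ball. The networks $P\circ\mathcal N\circ L$, with $\mathcal N$ a symplectic block, approximate on $\Omega$
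\begin{enumerate}
\item every $\mathcal C^1$ diffeomorphism of $\R^n$, if $m=n$ and $2k\geq n+2$;
\item every continuous map $\Omega\to\R^m$, if $2k\geq n+\max\{m,2\}$.
\end{enumerate}
For even $n$ the width $n+2$ in the first statement is optimal, even if $L$ and $P$ are arbitrary linear maps that depend on the accuracy.
\end{corollary}
\begin{proof}
We can assume that the target $F$ is smooth and, in the first case, an embedding of $\Omega$. Let $P^+$ be a right inverse of $P$. In the first case, apply Theorem~\ref{thm:main} to $G=P^+F$. In the second, apply it to $G(x)=P^+F(x)+Ex$, where $E:\R^n\to\ker P$ is linear and injective.

If $2k\leq n=m$, every network $F_j=P_j\circ\mathcal N_j\circ L_j$ multiplies volumes by a constant, possibly zero. Suppose that $F_j$ converges uniformly to a diffeomorphism $F$, and let $B\subset\Omega$ be a ball. By degree theory, $F_j(B)$ and $F(B)$ differ only in a shrinking neighbourhood of $F(\partial B)$. Hence the volume of $F_j(B)$ converges to that of $F(B)$, and $|\det DF|$ must be constant on $\Omega$.
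\end{proof}

In particular, for $n\geq2$ the architecture~\eqref{eq:lift} approximates every continuous map of $\R^n$ on compact sets. The assumption in~\cite{source} that the target is a limit of flow maps can be dropped.

\section{Symplectic approximation of embeddings}\label{se:geo}
In this section we prove Theorem~\ref{thm:geo}. Throughout, $V$ is a compact, connected, oriented manifold of dimension $2k-2$ with non-empty boundary. We regard it as a domain in a slightly larger manifold without boundary, to which all maps are extended. For an embedding $f:V\to M$ we write $\omega_f=f^*\omega$. We say that $f$ is \emph{positive} at a point if $\omega_f^{k-1}>0$ there, and that it is positive if this holds on all of $V$.

Where $f$ is positive, a function $s$ defines a vector field $Y_s$ by $\omega_f(\cdot,Y_s)=\dd s$. Contracting $\dd t\wedge\omega_f^{k-1}=0$ with $Y_s$ gives, for every function $t$,
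\begin{equation}\label{eq:bracket}
(k-1)\,\omega_f^{k-2}\wedge\dd s\wedge\dd t=(Y_st)\,\omega_f^{k-1}.
\end{equation}

The strategy is as follows. We split the isotopy into steps that each move one coordinate. After a small modification, such a step destroys positivity only inside finitely many disjoint balls. We connect these balls to the boundary of $V$, and restore positivity by inserting small loops. A twist like~\eqref{eq:helix} then corrects the induced form.

\subsection{Correction based on twisting}
The first construction is Nash's twist~\cite{nash}, in the symplectic version due to Gromov~\cite[Section 3.4.2]{gromov}.

\begin{lemma}\label{le:twist}
Let $f:V\to M$ be an embedding, $A\subset V$ compact, and $U\supset A$ open in $V$. Let $\alpha_r$, $r\in[0,1]$, be a smooth family of one-forms supported in $A$, with $\alpha_0=0$. Suppose that $\omega_f+\dd\alpha_r$ is non-degenerate on $A$ for all $r$. Then $f$ can be approximated by embeddings $g$ that satisfy $\omega_g=\omega_f+\dd\alpha_1$ and equal $f$ outside a compact subset of $U$.
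\end{lemma}
\begin{proof}
Shrink $U$ so that all these forms are non-degenerate on $\overline U$. We first describe one twist. Let $g$ be an embedding with $\omega_g$ non-degenerate on $\overline U$. Let $\rho$ be a smooth function with compact support in a contractible chart contained in $U$, and let $y$ be a coordinate of this chart. Take a compact neighbourhood $K$ of $\supp\rho$ in the chart. The symplectic normal bundle of $g$ is trivial over the chart. Thus Theorem~\ref{thm:weinstein} gives an embedding $\Theta$ of a neighbourhood of $K\times\{0\}\subset V\times\R^2$ into $M$, with
\[
\Theta(x,0)=g(x),\qquad \Theta^*\omega=\omega_g+\dd w_1\wedge\dd w_2.
\]
Set $g_N=g$ outside $K$ and, on $K$,
\[
g_N(x)=\Theta\Bigl(x,\ \sqrt{2/N}\,\rho\cos Ny,\ \pm\sqrt{2/N}\,\rho\sin Ny\Bigr).
\]
Then $g_N\to g$ uniformly and $g_N^*\omega=\omega_g\pm\dd(\rho^2)\wedge\dd y$. The map $g_N$ embeds $K$, and $g(\supp\rho)$ has positive distance from $g(V\setminus K)$. Hence $g_N$ is an embedding for large $N$.

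With a partition of unity, write $\alpha_r=\sum_{j=1}^J a_{j,r}\,\dd y_j$. Here $y_j$ is a coordinate of a chart as above, and the functions $a_{j,r}$ are supported where a fixed cut-off function $\chi_j$ of this chart equals one. Subdivide $[0,1]$. For any $\tau>0$, each increment $a=a_{j,r_{i+1}}-a_{j,r_i}$ can be written as
\[
a=\rho_+^2-\rho_-^2,\qquad \rho_\pm=\tfrac12\bigl(\tau\chi_j\pm a/\tau\bigr).
\]
Choosing first $\tau$ small and then the subdivision fine, we make all the functions $\rho_\pm$ arbitrarily small in $\mathcal C^1$. We add the corresponding forms one at a time, treating the subintervals in increasing order. Every partial sum is close to one of the forms $\omega_f+\dd\alpha_r$, and so is non-degenerate on $\overline U$. Thus each of these finitely many additions can be realised by a twist with arbitrarily small displacement.
\end{proof}

\subsection{Correction based on loops}
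Lemma~\ref{le:twist} says nothing where the induced form degenerates. At these points we use the following structure.

\begin{definition}\label{def:frame}
An \emph{adapted frame} for an embedding $g$ on an open set consists of two smooth functions $s,t$ and two smooth vector fields $u,v$ along $g$ such that
\begin{gather}
\omega_g^{k-2}\wedge\dd s\wedge\dd t>0,\label{eq:F1}\\
\omega(Dg\,\cdot\,,u)=\dd s,\qquad \omega(Dg\,\cdot\,,v)=\dd t,\qquad\omega(u,v)=0.\label{eq:F2}
\end{gather}
\end{definition}

These conditions do not change if constants are added to $s$ and $t$. Fix a Riemannian metric on $M$. By~\eqref{eq:F2}, the pullback of $\omega$ by $(x,w)\mapsto\exp_{g(x)}(w_1u+w_2v)$ agrees at $w=0$ with the closed form
\[
\hat\omega=\omega_g+\dd s\wedge\dd w_1+\dd t\wedge\dd w_2.
\]
This form is non-degenerate by~\eqref{eq:F1}. Thus $u$ and $v$ define a frame of the normal bundle $g^*TM/TV$. Moreover, for a compact set $D$ in the domain of the frame, Theorem~\ref{thm:weinstein} gives an embedding $\Theta$ of a neighbourhood of $D\times\{0\}$ such that
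\begin{equation}\label{eq:model}
\Theta(x,0)=g(x),\qquad\Theta^*\omega=\hat\omega.
\end{equation}

In these coordinates we will, in effect, add a large multiple of $\dd s\wedge\dd t$ to $\omega_g$, as in Thurston's construction of symplectic forms on fibrations~\cite{thurston}. The extra area is supplied by the loops of the next lemma. They are modelled on the stabilisation of knots in contact geometry (compare~\cite{dr}), and are constructed in Appendix~\ref{se:profile}.

\begin{lemma}\label{le:profile}
For every $\rho>0$ there are smooth functions $\xi,\eta,\zeta,\kappa:\R\to\R$ that are bounded, have bounded derivatives, vanish on $(-\infty,-1]$, and satisfy the following:
\begin{enumerate}
\item $|\eta|\leq\rho$, $\kappa\geq0$, and $\kappa=1$ on $[0,\infty)$;
\item $\eta(1+\xi')-\zeta'=\kappa$;
\item if $\theta_1+\xi(\theta_1)=\theta_2+\xi(\theta_2)$ and $\eta(\theta_1)=\eta(\theta_2)$, then $\zeta(\theta_2)-\zeta(\theta_1)=\theta_2-\theta_1$.
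\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:loops}
Let $g:V\to M$ be an embedding with an adapted frame near a compact set $D\subset V$. Suppose that $s<0$ on $D\cap\overline{V\setminus D}$, and that $g$ is positive outside $\{x\in D: s(x)>0\}$. Then $g$ can be approximated by positive embeddings that equal $g$ outside $D$.
\end{lemma}
\begin{proof}
We can assume $t>0$ on $D$. Define a positive volume form $\nu$, a function $\phi$ and a constant $c$ by
\[
\nu=(k-1)\,\omega_g^{k-2}\wedge\dd s\wedge\dd t,\qquad\omega_g^{k-1}=\phi\,\nu,\qquad c=1+\max_D|\phi|.
\]
Choose a vector field $Z$ near $D$ with $Zs=1$ and $Zt=0$, and denote its flow by $\Phi_Z^r$. Fix a small $\rho$ and the functions of Lemma~\ref{le:profile}. For small $\delta>0$ and $x\in D$, put $\theta=s(x)/\delta$ and
\begin{align*}
R(x)&=\Phi_Z^{\delta\xi(\theta)}(x),\\
E(x)&=\Bigl(R(x),\ c\,t(x)\,\eta(\theta),\ \delta\bigl[\phi(R(x))\,\xi(\theta)+c\,\zeta(\theta)\bigr]\Bigr).
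\end{align*}
If first $\rho$ and then $\delta$ are small, $E(x)$ is uniformly close to $(x,0)$. Hence $\Theta\circ E$ is defined, with $\Theta$ as in~\eqref{eq:model}, and is close to $g$. Below, $\rho$ is fixed and $\delta\to0$.

We first check positivity. We have
\begin{equation}\label{eq:R}
s\circ R=\delta\bigl(\theta+\xi(\theta)\bigr),\qquad t\circ R=t,
\end{equation}
and, in local coordinates, $DR=I+\xi'(\theta)\,Z\otimes\dd s+\mathcal O(\delta)$. The three terms of $\hat\omega$ therefore pull back to
\begin{align*}
E^*\omega_g&=\omega_g+\xi'\,\dd s\wedge\iota_Z\omega_g+\mathcal O(\delta),\\
E^*(\dd s\wedge\dd w_1)&=c\,\eta\,(1+\xi')\,\dd s\wedge\dd t,\\
E^*(\dd t\wedge\dd w_2)&=-(\phi\,\xi'+c\,\zeta')\,\dd s\wedge\dd t+\mathcal O(\delta).
\end{align*}
In the second line, the term of order $1/\delta$ is a multiple of $\dd s\wedge\dd s$ and vanishes. By property 2,
\[
E^*\hat\omega=\omega_g+\dd s\wedge\bigl(\xi'\,\iota_Z\omega_g+(c\kappa-\phi\,\xi')\,\dd t\bigr)+\mathcal O(\delta).
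\]
Since $(k-1)\,\omega_g^{k-2}\wedge\dd s\wedge\iota_Z\omega_g=\dd s\wedge\iota_Z(\omega_g^{k-1})=\phi\,\nu$, the terms containing $\xi'$ cancel in the top power:
\[
(E^*\hat\omega)^{k-1}=\bigl(\phi+c\,\kappa(\theta)+\mathcal O(\delta)\bigr)\,\nu.
\]
Where $s\geq0$ we have $\phi+c\kappa\geq1$. On the compact set $D\cap\{s\leq0\}$ we have $\phi+c\kappa\geq\phi>0$. Thus $E^*\hat\omega$ has positive top power for small $\delta$. In particular, $E$ is an immersion.

We now check injectivity. Let $E(x_1)=E(x_2)$ and $\theta_i=s(x_i)/\delta$. By~\eqref{eq:R}, equality of the first components gives $\theta_1+\xi(\theta_1)=\theta_2+\xi(\theta_2)$ and $t(x_1)=t(x_2)$. The second components then give $\eta(\theta_1)=\eta(\theta_2)$. By property 3, the third components differ by
\[
\delta\bigl(c-\phi(R(x_1))\bigr)(\theta_2-\theta_1).
\]
The middle factor is positive for small $\delta$, so $\theta_1=\theta_2$. Applying $\Phi_Z^{-\delta\xi(\theta_1)}$ to $R(x_1)=R(x_2)$ gives $x_1=x_2$.

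Finally, $\Theta\circ E=g$ where $s\leq-\delta$. For small $\delta$, the set $D\cap\{s\geq-\delta\}$ lies in a fixed compact set disjoint from $\overline{V\setminus D}$. Hence $\Theta\circ E$ extends smoothly by $g$, and the extension is injective once it is close enough to $g$.
\end{proof}

\subsection{Connecting the defects to the boundary}
The loops are inserted along entire level sets of $s$, so a frame defined only near the points where positivity fails is not enough. We now extend such a frame. This is where the boundary of $V$ is used.

\begin{proposition}\label{pr:balls}
Let $B$ be a finite union of disjoint, smoothly embedded closed balls of dimension $2k-2$ in the interior of $V$. Let $g:V\to M$ be an embedding that has an adapted frame near $B$ and is positive outside a compact set $S\subset\inte B$. Then there is an open subset $C\supset B$ of $V$, diffeomorphic to a closed half-space, such that $g$ can be approximated by positive embeddings that equal $g$ outside a compact subset of $C$.
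\end{proposition}
\begin{proof}
We can assume $B\neq\emptyset$. A half-space chart at a boundary point of $V$ can be identified with
\[
C=\{x=(x_1,x')\in\R\times\R^{2k-3}:\ \|x\|\leq4,\ x_1>-3\},
\]
where $\|x\|=4$ corresponds to $\partial V$. By the disc theorem, we can choose the chart so that $B$ consists of round balls that lie in $\{x_1>0\}$ and are centred on the axis $\{x'=0\}$. Set
\[
D=C\cap\{x_1\geq-1\},\qquad \ell=D\cap\{x'=0\},\qquad T=B\cup\ell.
\]

\emph{Step 1: extending $s$ and $t$ near $T$.} At a point where $g$ is positive, consider the pairs of covectors $(\beta,\beta_*)$ with $\omega_g^{k-2}\wedge\beta\wedge\beta_*>0$. By~\eqref{eq:bracket}, $\beta$ can be any non-zero covector, and $\beta_*$ then ranges over an open half-space. These pairs thus form an open connected set. Hence there is a smooth family $(\beta,\beta_*)$ along $\ell$ that satisfies this inequality and equals $(\dd s,\dd t)$ near $B$. Write $\beta=\beta_1\,\dd x_1+\beta'\cdot\dd x'$ and define
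\[
\hat s(x)=\int_0^{x_1}\beta_1(r)\,\dd r+\beta'(x_1)\cdot x'.
\]
After adding a constant to $s$ near each ball, $s$ and $\hat s$ have the same values and differentials along $\ell$ near $B$. Glue them with a cut-off function. The result, still called $s$, is unchanged near $B$ and has differential $\beta$ along $\ell$. We extend $t$ in the same way. Then~\eqref{eq:F1} holds near $T$.

We can choose $\beta$ to be a positive multiple of $\dd x_1$ on a subinterval of $(-1,0)$, and then make this multiple as large as we wish. After adding a constant to $s$, we can therefore assume that $s(-1,0)<0<\min_Bs$. Let $W$ be the set of points of $D$ at distance less than $\epsilon$ from $T$. For small $\epsilon$, condition~\eqref{eq:F1} holds on $W$, and $s<0$ on $W\cap\{x_1=-1\}$.

\emph{Step 2: changing the induced form.} Let $\mu\geq0$ be a smooth function on $C$ that vanishes exactly on $B\cup\{x_1\leq-2\}$. Consider the vector field $X(x)=-\mu(x)(0,x')$, extended by zero to $V$. Its forward flow $e_r=\Phi_X^r$ embeds $V$ into itself, fixes $B$ pointwise, preserves $x_1$, and does not increase the distance to $T$ on $D$. On $D\setminus W$, both $\mu$ and $\|x'\|$ are bounded away from zero. Multiplying $\mu$ by a large constant, we get $e_1(D)\subset W$.

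By Cartan's formula,
\[
e_r^*\omega_g=\omega_g+\dd\alpha_r,\qquad\alpha_r=\int_0^re_\tau^*(\iota_X\omega_g)\,\dd\tau.
\]
The forms $\alpha_r$ are supported in $A=(C\cap\{x_1\geq-2\})\setminus\inte B$. Since $e_r$ is injective and fixes $S$, it maps $V\setminus S$ into itself. Thus $(e_r^*\omega_g)^{k-1}>0$ outside $S$. Let $B'\subset\inte B$ consist of concentric closed balls with $S\subset\inte B'$. Lemma~\ref{le:twist}, with $U=C\setminus B'$, gives an embedding $\tilde g$ close to $g$ with $\omega_{\tilde g}=e_1^*\omega_g$. It is positive outside $S$, and it equals $g$ near $B'$ and outside a compact subset of $C$.

The functions $\tilde s=s\circ e_1$ and $\tilde t=t\circ e_1$ satisfy~\eqref{eq:F1} for $\tilde g$ on $D$, and hence near $D$. They equal $s$ and $t$ on $B$. Moreover, $\tilde s>0$ on $S$ and $\tilde s<0$ on $D\cap\{x_1=-1\}$.

\emph{Step 3: extending $u$ and $v$.} Where $\tilde g$ is positive, split vectors into a tangent and an $\omega$-orthogonal part. The first two equations in~\eqref{eq:F2} say that the tangent parts of $u$ and $v$ are $D\tilde g\,Y_{\tilde s}$ and $D\tilde g\,Y_{\tilde t}$. The third then becomes
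\begin{equation}\label{eq:normal}
\omega(u^\perp,v^\perp)=-Y_{\tilde s}\,\tilde t,
\end{equation}
and the right-hand side is negative by~\eqref{eq:bracket}.

Orient the normal bundle of $\tilde g$ using the orientations of $V$ and $M$. At positive points this is the orientation defined by $\omega$. By~\eqref{eq:normal}, the normal frame given by $(u,v)$ is negatively oriented near $\partial B'$, and hence on all of $B'$. The normal bundle is trivial over $C$, the components of $B'$ are balls, and the negatively oriented frames of a plane form a connected set. Thus this frame extends from $B'$ to a negatively oriented normal frame near $D$.

Outside $S$, represent the extended frame by $\omega$-orthogonal vectors, multiply the second one by the unique positive function that gives~\eqref{eq:normal}, and add the prescribed tangent parts. On $B'\setminus S$ this returns the original $u$ and $v$. We have thus obtained an adapted frame for $\tilde g$ near $D$, and Lemma~\ref{le:loops} concludes the proof.
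\end{proof}

\subsection{Splitting the isotopy}
We call a diffeomorphism of $M$ \emph{elementary} if it is supported in a Darboux chart and has there the form
\[
\psi(z)=z+h(z)\,e,
\]
where $e\in\R^{2k}$ is a unit vector, $h$ is smooth with compact support in the chart, and $|Dh(z)e|\leq1/4$.

\begin{proposition}\label{pr:step}
Let $f:V\to M$ be a positive embedding and $\psi$ an elementary diffeomorphism. Then $\psi\circ f$ can be approximated by embeddings that induce the form $\omega_f$.
\end{proposition}

We stress that the condition on $\psi$ does not involve $f$. This allows us to iterate the proposition even though the embeddings it produces are increasingly oscillatory.

\begin{proof}
Attach collars to get $V\subset\inte V_1\subset V_1\subset\inte V_2$, with $f$ a positive embedding of $V_2$. On the preimage of the chart, define
\[
a=h\circ f,\qquad s(x)=\omega(f(x),e),\qquad Y=Y_s.
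\]
We extend $a$ and $Ya$ by zero. Then $\psi\circ f=f+ae$. For any function $\tilde a$, the map $g=f+\tilde ae$ satisfies, by~\eqref{eq:bracket},
\begin{equation}\label{eq:shear}
\omega_g=\omega_f+\dd s\wedge\dd\tilde a,\qquad\omega_g^{k-1}=(1+Y\tilde a)\,\omega_f^{k-1}.
\end{equation}
If $e$ is tangent to $f$ at a point, then $e=Df\,Y$ there, and $Ya=Dh\,e\geq-1/4$. Hence, on the open set
\[
O=\{x\in\inte V_2:\ Ya<-1/4\},
\]
the map $\pi\circ f$ is an immersion, where $\pi$ is the linear projection along $e$. Also, $\dd a\neq0$ on $O$.

\emph{Step 1: confining the loss of positivity to disjoint balls.} Cover the compact set $N=V_1\cap\{Ya\leq-1/2\}$ by open coordinate cubes $Q_1,\dots,Q_J\subset O$, each having $a$ as its first coordinate. We take them so small that those meeting $V$ lie in $\inte V_1$. Choose smooth $\chi_j\geq0$ with compact support in $Q_j$, such that $\chi=\sum_j\chi_j\leq1$ and $\chi=1$ on $N$. For $\delta>0$, the open sets
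\[
I_j=\Bigl(\frac{j-1}{J}\,\delta,\ \frac jJ\,\delta\Bigr)+\delta\mathbb Z,\qquad j=1,\dots,J,
\]
are pairwise disjoint. Let $\lambda_j:\R\to\R$ be smooth and non-decreasing, with $\lambda_j(0)=0$, $\lambda_j(r+\delta)=\lambda_j(r)+\delta$ and $\supp\lambda_j'\subset I_j$. Then $|\lambda_j(r)-r|\leq\delta$. Set
\[
\tilde a=a+\sum_j\chi_j\,\bigl(\lambda_j(a)-a\bigr),\qquad g=f+\tilde ae.
\]
We have $|\tilde a-a|\leq\delta$ and
\[
Y\tilde a=(1-\chi)\,Ya+\sum_j\chi_j\,\lambda_j'(a)\,Ya+\mathcal O(\delta).
\]
On $V_1$ the first term is at least $-1/2$. The second vanishes outside the compact set
\[
S=\bigcup_j\ \supp\chi_j\cap a^{-1}(\supp\lambda_j').
\]
Thus $1+Y\tilde a>0$ on $V_1\setminus S$ for small $\delta$. The components of the sets $Q_j\cap a^{-1}(I_j)$ are pairwise disjoint open coordinate boxes, and they cover $S$. Therefore $S$ lies in the interior of a finite union of disjoint smooth closed balls, each contained in one of these boxes.

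We check that $g$ is an embedding of $V_2$ for small $\delta$. It equals $\psi\circ f$ outside the compact set $K=\bigcup_j\supp\chi_j\subset O$, and $\pi\circ g=\pi\circ f$ on $O$. Hence it is an immersion. There is $r_0>0$, independent of $\delta$, such that $\pi\circ f$ is injective on every ball of radius $r_0$ centred in $K$. It follows that $g$ separates distinct points at distance less than $r_0$. It separates the remaining pairs because it is uniformly close to the embedding $\psi\circ f$.

\emph{Step 2: an adapted frame on $O$.} Take $s$ as above, $t=-a$ and $u=e$. By~\eqref{eq:shear} and~\eqref{eq:bracket},
\[
(k-1)\,\omega_g^{k-2}\wedge\dd s\wedge\dd t=(k-1)\,\omega_f^{k-2}\wedge\dd s\wedge\dd t=-(Ya)\,\omega_f^{k-1}>0.
\]
Moreover, $\omega(Dg\,\cdot\,,e)=\dd s$. Since $e$ is not tangent to $g$ on $O$, the remaining conditions in~\eqref{eq:F2} are $2k-1$ independent linear equations for $v$. We take their solution of least norm, which is smooth.

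\emph{Step 3: restoring positivity.} Let $B$ be the union of those balls from Step 1 that meet $V$. The set $V\cup B$ is compact, connected, contained in $\inte V_1$ and disjoint from the other balls. Choose a compact connected neighbourhood $V'\subset\inte V_1$ of it that has smooth boundary and still avoids the other balls. Its boundary is non-empty, because $\inte V_1$ is connected and not compact. Proposition~\ref{pr:balls} applies to $g|_{V'}$. It gives a positive embedding $\tilde f$ of $V'$, close to $g$, that equals $g$ outside a compact subset $K'$ of a half-space chart. We can assume $B\subset K'$.

\emph{Step 4: correcting the form.} By pushing the boundary inwards in this chart, we obtain an isotopy of embeddings $j_r:V'\to V'$ with $j_0=\mathrm{id}$ and $j_1(V')\cap K'=\emptyset$. Consider, for $r\in[0,1]$, the three paths
\[
j_r^*\omega_{\tilde f},\qquad j_1^*\bigl(\omega_f+(1-r)\,\dd s\wedge\dd\tilde a\bigr),\qquad j_{1-r}^*\omega_f.
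\]
Since $j_1^*\omega_{\tilde f}=j_1^*\omega_g$, they join $\omega_{\tilde f}$ to $\omega_f$. All these forms are non-degenerate. For the middle path this holds because $1+(1-r)Y\tilde a>0$ on $V'\setminus S$. Along each path the form changes by the differential of a smooth family of one-forms. This follows from Cartan's formula for the outer paths, and from $\dd s\wedge\dd\tilde a=-\dd(\tilde a\,\dd s)$ for the middle one. Three applications of Lemma~\ref{le:twist}, with $A=U=V'$, give an embedding that is close to $\tilde f$ and induces $\omega_f$. We restrict it to $V$.
\end{proof}

We now prove Theorem~\ref{thm:geo}.

\begin{proof}
Orient $V$ so that $f_0$ is positive. By the isotopy extension theorem~\cite[Section 8.1]{hirsch}, the target is $\psi\circ f_0$, where $\psi$ is the end point of a compactly supported isotopy of $M$. By the fragmentation lemma~\cite[Section 2.1]{banyaga}, $\psi$ is a finite composition of end points of isotopies with compact support in Darboux balls. Subdividing these isotopies, we can assume that each factor is as close to the identity in $\mathcal C^1$ as we wish. For such a factor $\varphi$, the maps
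\[
\Psi_i(z)=\bigl(\varphi_1(z),\dots,\varphi_i(z),z_{i+1},\dots,z_{2k}\bigr),\qquad i=0,\dots,2k,
\]
are diffeomorphisms that are $\mathcal C^1$-close to the identity and supported in the same ball. The map $\Psi_i\circ\Psi_{i-1}^{-1}$ changes only the $i$-th coordinate, so it is elementary. Hence $\psi$ is a finite composition of elementary diffeomorphisms.

Let $\mathcal E$ be the uniform closure of the set of embeddings that induce $f_0^*\omega$. By Proposition~\ref{pr:step} and continuity, composition with an elementary diffeomorphism maps $\mathcal E$ into itself. Since $f_0\in\mathcal E$, we conclude that $\psi\circ f_0\in\mathcal E$.
\end{proof}

\section{Accuracy and Lipschitz constants}\label{se:lip}
The approximations constructed above oscillate rapidly. We now show that large derivatives cannot be avoided by any construction. We use two properties of a symplectic block $\mathcal N$. First, it preserves $\oint q\cdot\dd p$ along closed Lipschitz curves, since each gradient module does. Second, $\Lip(\mathcal N^{-1})=\Lip(\mathcal N)\geq1$ on $\R^{2k}$. Indeed, $\mathcal N$ is bi-Lipschitz, its Jacobian is symplectic almost everywhere, and a symplectic matrix has the same norm as its inverse.

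\begin{proposition}\label{pr:lip1}
In the setting of Theorem~\ref{thm:main}, suppose that $G^*\omega\neq L^*\omega$. There is $c>0$ such that every symplectic block with $\sup_\Omega\|\mathcal N\circ L-G\|\leq\varepsilon$ satisfies
\[
\Lip(\mathcal N\circ L|_\Omega)\geq c/\varepsilon-\Lip(G).
\]
\end{proposition}
\begin{proof}
Write $\mathcal N\circ L=(q,p)$ and $G=(\bar q,\bar p)$. By Stokes' theorem, there is a circle in $\Omega$ on which the integrals of $G^*(q\cdot\dd p)$ and $L^*(q\cdot\dd p)$ differ. Let $l$ be its length and $cl>0$ the absolute value of the difference. Then
\begin{align*}
cl=\Bigl|\oint q\cdot\dd p-\oint\bar q\cdot\dd\bar p\Bigr|
&=\Bigl|\oint(q-\bar q)\cdot\dd p-\oint(p-\bar p)\cdot\dd\bar q\Bigr|\\
&\leq\varepsilon\, l\,\bigl(\Lip(\mathcal N\circ L|_\Omega)+\Lip(G)\bigr).\qedhere
\end{align*}
\end{proof}

The embeddings~\eqref{eq:helix} have error $\mathcal O(N^{-1/2})$ and Lipschitz constant $\mathcal O(N^{1/2})$, which matches this rate.

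With a projection layer, the momentum component of $\mathcal N\circ L$ is free. One could hope to choose it so that the Lipschitz constant stays bounded. The next result shows that this fails already for the feature that separates two concentric classes of points.

\begin{proposition}\label{pr:lip2}
Let $n\geq2$, let $L$ and $P$ be as in~\eqref{eq:lift}, and let $F(x)=(\|x\|^2,0,\dots,0)$. If $0<\varepsilon\leq1$ and a symplectic block satisfies $\|P\mathcal N(Lx)-F(x)\|\leq\varepsilon$ for all $\|x\|\leq2$, then
\[
\Lip(\mathcal N)\geq\varepsilon^{-1/4}/\sqrt5.
\]
\end{proposition}
\begin{proof}
Write $\mathcal N\circ L=(q,p)$ and $\Lambda=\Lip(\mathcal N)$. By the Borsuk--Ulam theorem, there is a unit vector $z$ with $p_i(z)=p_i(-z)$ for $i=2,\dots,n$. Replacing $z$ with $-z$ if needed, we have $\Delta=p_1(z)-p_1(-z)\geq0$.

Let $h=\sqrt\varepsilon$. Consider the boundary of a planar half-annulus with radii $1$ and $1+h$, whose straight sides point along $z$ and $-z$. Its length is less than $12$. On this curve $\oint q\cdot\dd p=0$, because $q\cdot\dd p$ vanishes on the image of $L$. Integrating by parts, we get
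\[
12\,\varepsilon\Lambda\geq\Bigl|\oint\|x\|^2\,\dd p_1\Bigr|=\Bigl|\int_1^{1+h}2r\,\bigl(p_1(rz)-p_1(-rz)\bigr)\,\dd r\Bigr|\geq2h\,(\Delta-2\Lambda h).
\]
Hence $\Delta\leq8\Lambda\sqrt\varepsilon$. Since $F(z)=F(-z)$ and $\Lip(\mathcal N^{-1})=\Lambda\geq1$, it follows that
\[
2\leq\Lambda\,\|\mathcal N(Lz)-\mathcal N(-Lz)\|\leq\Lambda\,(2\varepsilon+\Delta)\leq10\,\Lambda^2\sqrt\varepsilon.\qedhere
\]
\end{proof}

Volume preservation alone does not cause this effect. Extend $F$ from the ball to a Lipschitz map of $\R^n$. The volume-preserving layers $(q,p)\mapsto(q,p+q)$ and $(q,p)\mapsto(q-p+F(p),p)$ are then bi-Lipschitz, and their composition sends $(x,0)$ exactly to $(F(x),x)$.

\section{Conclusion and future directions}\label{se:conclusion}
We have determined which maps a symplectic block can approximate after a linear lifting layer that adds at least two dimensions. They are the same maps that unconstrained diffeomorphisms can approximate. For flows of $\R^n$, the doubling of the dimension in the Hamiltonian lift can thus be replaced by two additional coordinates when $n$ is even, and by three when $n$ is odd. The constraint still affects the sensitivity of the network, since accuracy can force its Jacobian to be large.

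Theorem~\ref{thm:main} is false in codimension zero, and we have not settled the case of codimension one for $k\geq2$. Both of our corrections need two normal directions, so this case requires a different idea. A related question is whether the optimal width for the flows of $\R^n$, with $n\geq3$ odd, is $n+1$ or $n+3$.

Our proof gives no useful bound on the number of gradient modules. It would be interesting to know whether a depth independent of the accuracy suffices, and what the optimal exponent in Proposition~\ref{pr:lip2} is.

\begin{thebibliography}{99}
\bibitem{banyaga} A.~Banyaga, \emph{The Structure of Classical Diffeomorphism Groups}, Kluwer, 1997.
\bibitem{bt} P.~Berger and D.~Turaev, \emph{Generators of groups of Hamiltonian maps}, arXiv:2210.14710.
\bibitem{bo} L.~Buhovsky and E.~Opshtein, \emph{Some quantitative results in $C^0$ symplectic geometry}, Invent. Math., 205 (2016).
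\bibitem{source} E.~Celledoni, D.~Murari, B.~Owren, C.-B.~Sch\"onlieb, and F.~Sherry, \emph{Dynamical systems' based neural networks}, arXiv:2210.02373.
\bibitem{dr} G.~Dimitroglou Rizell, \emph{Lagrangian approximation of totally real concordances}, arXiv:2408.16614.
\bibitem{em} Y.~Eliashberg and N.~Mishachev, \emph{Introduction to the $h$-Principle}, American Mathematical Society, 2002.
\bibitem{feng} L.~Feng, Y.~Tang, Y.~Xie, R.~Zhang, and A.~Zhu, \emph{Learning symplectic model reduction based on an approximation theorem of symplectic embeddings}, arXiv:2606.04623.
\bibitem{galimberti} C.~L.~Galimberti, L.~Furieri, L.~Xu, and G.~Ferrari-Trecate, \emph{Hamiltonian deep neural networks guaranteeing nonvanishing gradients by design}, IEEE Trans. Automat. Control, 68 (2023).
\bibitem{gromov} M.~Gromov, \emph{Partial Differential Relations}, Springer, 1986.
\bibitem{hho} P.~Haim-Kislev, R.~Hind, and Y.~Ostrover, \emph{On the existence of symplectic barriers}, Selecta Math., 30 (2024).
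\bibitem{hirsch} M.~W.~Hirsch, \emph{Differential Topology}, Springer, 1976.
\bibitem{jin} P.~Jin, Z.~Zhang, A.~Zhu, Y.~Tang, and G.~E.~Karniadakis, \emph{SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems}, Neural Networks, 132 (2020).
\bibitem{ls} F.~Laudenbach and J.-C.~Sikorav, \emph{Hamiltonian disjunction and limits of Lagrangian submanifolds}, Int. Math. Res. Not., (1994).
\bibitem{ms} D.~McDuff and D.~Salamon, \emph{Introduction to Symplectic Topology}, 3rd ed., Oxford University Press, 2017.
\bibitem{nash} J.~Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math., 60 (1954).
\bibitem{pinkus} A.~Pinkus, \emph{Approximation theory of the MLP model in neural networks}, Acta Numer., 8 (1999).
\bibitem{tapley} B.~K.~Tapley, \emph{Symplectic neural networks based on dynamical systems}, arXiv:2408.09821.
\bibitem{thurston} W.~P.~Thurston, \emph{Some simple examples of symplectic manifolds}, Proc. Amer. Math. Soc., 55 (1976).
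\bibitem{turaev} D.~Turaev, \emph{Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps}, Nonlinearity, 16 (2003).
\bibitem{weinstein} A.~Weinstein, \emph{Symplectic manifolds and their Lagrangian submanifolds}, Adv. Math., 6 (1971).
\bibitem{zakwan} M.~Zakwan, M.~d'Angelo, and G.~Ferrari-Trecate, \emph{Universal approximation property of Hamiltonian deep neural networks}, arXiv:2303.12147.
\end{thebibliography}

\appendix
\section{Construction of the loops}\label{se:profile}
In this section we prove Lemma~\ref{le:profile}.

\begin{proof}
Choose a smooth simple closed curve $\Gamma\subset(1/4,3/4)\times[-\rho,0]$ that meets the horizontal axis exactly in a non-degenerate segment. After compressing it vertically, we can assume that it encloses area $1/N$ for an integer $N\geq4$. Parametrise it clockwise, with non-zero speed and period $1/(2N)$. The segment is then traversed from left to right.

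Define a smooth curve $(X(\theta),\eta(\theta))$, $\theta\in[0,1]$, that equals $(\theta,0)$ near both end points, as follows. It first moves along the axis, with positive speed, to the left end of the segment. It then follows the parametrisation of $\Gamma$ for $N$ full periods, and further to the right end of the segment. This takes time at most $1/2+1/(2N)<1$. Finally, it continues along the axis with positive speed. Extend the curve by $(\theta,0)$ for $\theta\leq0$, and by
\[
X(\theta+1)=X(\theta)+1,\qquad\eta(\theta+1)=\eta(\theta)\qquad\text{for }\theta\geq0.
\]

Let $\kappa\geq0$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Set
\[
\xi(\theta)=X(\theta)-\theta,\qquad\zeta(\theta)=\int_{-1}^\theta\bigl(\eta X'-\kappa\bigr).
\]
Properties 1 and 2 hold by construction. Each turn around $\Gamma$ contributes $1/N$ to $\int\eta\,\dd X$, so $\int_0^1\eta X'=1$. Thus $\zeta$, like $\xi$ and $\eta$, is periodic for $\theta\geq0$. This gives the bounds on the functions and their derivatives.

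If the curve takes the same value at $\theta_1<\theta_2$, then both parameters are positive, and between them the curve makes a whole number $j$ of turns around one copy of $\Gamma$. Hence $\theta_2-\theta_1=j/(2N)$ and
\[
\zeta(\theta_2)-\zeta(\theta_1)=\frac jN-\frac j{2N}=\theta_2-\theta_1,
\]
which is property 3.
\end{proof}

\end{document}
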